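\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\renewcommand{\vec}{\mathbf}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\lan}{\mathsf{lan}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\tri}{\mathsf{tri}}
\newcommand{\cmp}{\mathsf{cmp}}
\newcommand{\bnd}{\mathsf{bnd}}

\title{Slowest shifts and critical contour radii for the block-Lanczos method with positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

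\begin{abstract}
We determine how far from the spectrum the slowest shifted system of the block-Lanczos method can lie, and how large the contour in the error bounds of Xu and Chen must be as a result.
Our results are for exact arithmetic and the worst case over positive definite matrices $\vec H$ and starting blocks $\vec V$.
With block size $b$, the largest residual among the systems $(\vec H+t\vec I)\vec X=\vec V$, $t\ge0$, occurs at some $t\le(b^2-1)\lambda_{\max}$, and no smaller constant works for all iteration counts.
For Pac-Man contours with vertex $0$ and half-angle $\Theta\in[\pi/2,\pi]$, and functions such as $\sqrt x$, $1/\sqrt x$ and $e^{-x}$, we find an explicit critical radius of order $b^{2\Theta/\pi}\lambda_{\max}$.
Above it, the radius has an exponentially small relative effect on the bounds; below it, they can lose an exponential factor.
Both results come from a bound on shifted residuals in terms of the Ritz values which, for fixed $b$ and away from the spectral interval and the rays of the contour, is sharp up to a power of the iteration count.
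\end{abstract}

\section{Introduction}

The error of the Lanczos approximation to $f(\vec H)\vec v$ is a contour integral of the errors made on the shifted systems $(\vec H-z\vec I)\vec x=\vec v$.
For a single vector, these systems are easy to compare.
If $\vec H$ is positive definite and $\theta_1,\ldots,\theta_k$ are the Ritz values after $k$ steps, the residuals satisfy \cite[Corollary 2.4]{CGMM}
\begin{equation}\label{eq:scalar}
\|\res_k(z)\|=\|\res_k(0)\|\prod_{j=1}^k\frac{\theta_j}{|\theta_j-z|}.
\end{equation}
Thus the unshifted system is the slowest of those with $\Re z\le0$.
Moreover, on a circle $|z|=R>\lambda_{\max}$ the product is at most $(\lambda_{\max}/(R-\lambda_{\max}))^k$, and it can be arbitrarily close to this value.
The radius beyond which a circular arc is guaranteed to become negligible is therefore $2\lambda_{\max}$.

Xu and Chen \cite{XC} gave contour integral bounds for the block algorithm (block-Lanczos-FA), which approximates $f(\vec H)\vec V$ for a matrix $\vec V$ with $b$ columns.
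They tested ``Pac-Man'' contours, made of two rays and an arc.
From experiments with Gaussian $\vec V$, they concluded that the block size has little bearing on the choice of contour.
This raises two questions about what can be guaranteed for an arbitrary block.
Which shifted system is the slowest?
And how large must the contour be?

In this paper we answer both, for positive definite $\vec H$ and exact arithmetic.
The slowest of the systems $(\vec H+t\vec I)\vec X=\vec V$, $t\ge0$, has $t\le(b^2-1)\lambda_{\max}$, and this is sharp as $k\to\infty$ (Theorem~\ref{thm:slowest}).
For Pac-Man contours of half-angle $\Theta\in[\pi/2,\pi]$, and a class of functions including $x^{\pm1/2}$ and $e^{-x}$, there is a sharp worst-case threshold for the radius (Theorem~\ref{thm:main}).
When $\Theta=\pi$, it moves from $2\lambda_{\max}$ at $b=1$ to $9\lambda_{\max}$ at $b=2$, and is about $2.2767\,b^2\lambda_{\max}$ for large $b$.

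The main tool is a block counterpart of \eqref{eq:scalar} (Theorem~\ref{thm:envelope}).
It also lets us characterize the analytic functions whose error is controlled, up to subexponential factors, by the systems on the rays (Theorem~\ref{thm:functions}).
Finally, for orthonormal $\vec V$ and a given spectral interval, we show that exactly $(k-1)(b-1)+1$ fixed reference systems are needed to control the residual of another one (Theorem~\ref{thm:count}).

\subsection{Notation}

We fix a block size $b\ge2$, an interval $S=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$, and an angle $\Theta\in[\pi/2,\pi]$.
We write
\[
\gamma=2\Theta/\pi,\qquad m=k(b-1),\qquad
\Sigma=\{te^{\pm i\Theta}:t\ge0\},\qquad \Sigma_\tau=\{z\in\Sigma:|z|\le\tau\}.
\]
The Pac-Man contour $\Gamma_R$ is the boundary of $\{z:0<|z|<R,\ |\arg z|<\Theta\}$.
For $\Theta=\pi$ it runs along both sides of $[-R,0]$.
A vertex other than $0$ is handled by shifting $\vec H$.

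The norm $\|\cdot\|$ is the two-norm or the Frobenius norm, and $\vec E_j$ is the $j$-th block column of the identity.
Positive constants $c,C$ may change from line to line.
They may depend on $b,S,\Theta$ and on the functions, shifts, radii, tolerances and compact sets fixed in a statement.
They do not depend on $\vec H$, $\vec V$, the dimension or the Ritz values, nor on $k$ except in Section~\ref{sec:count}.

\subsection{The block-Lanczos method and its error bounds}

Let $\K_k(\vec H,\vec V)$ be the span of the columns of $\vec V,\vec H\vec V,\ldots,\vec H^{k-1}\vec V$.
We call $(\vec H,\vec V)$ \emph{admissible} at step $k$ if $\vec H$ is Hermitian with spectrum in $S$ and $\dim\K_{k+1}(\vec H,\vec V)=(k+1)b$.
The block-Lanczos algorithm then produces an orthonormal basis $\vec Q_k$ of $\K_k(\vec H,\vec V)$ and a block-tridiagonal matrix $\vec T_k=\vec Q_k^*\vec H\vec Q_k$ with
\[
\vec H\vec Q_k=\vec Q_k\vec T_k+\overline{\vec Q}_{k+1}\vec B_k\vec E_k^*,\qquad \vec V=\vec Q_k\vec E_1\vec B_0,
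\]
where $\overline{\vec Q}_{k+1}$ is the next orthonormal block.
The eigenvalues $\theta_1,\ldots,\theta_{kb}\in S$ of $\vec T_k$ are the Ritz values, and the approximation to $f(\vec H)\vec V$ is $\lan_k(f)=\vec Q_kf(\vec T_k)\vec E_1\vec B_0$.

For $f(x)=(x-z)^{-1}$ this is the Galerkin approximation, which for $z\le0$ is the block conjugate gradient iterate.
Its residual and error are
\[
\res_k(z)=\overline{\vec Q}_{k+1}\vec B_k\vec C_k(z),\qquad
\err_k(z)=(\vec H-z\vec I)^{-1}\res_k(z),
\]
where $\vec C_k(z)=\vec E_k^*(z\vec I-\vec T_k)^{-1}\vec E_1\vec B_0$ is invertible for $z\notin S$ \cite{FLS,MR,XC}.
If $\Gamma$ surrounds $S$ within the domain of analyticity of $f$, then
\begin{equation}\label{eq:cauchy}
f(\vec H)\vec V-\lan_k(f)=-\frac1{2\pi i}\oint_\Gamma f(z)\,\err_k(z)\,\d z.
\end{equation}
Fix $w\notin S$.
On $\Gamma_R$ with $R>\lambda_+$, the triangle inequality bound and the computable bound of \cite{XC} are
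\begin{align*}
\tri_k(R)&=\frac1{2\pi}\oint_{\Gamma_R}|f(z)|\,\|\err_k(z)\|\,|\d z|,\\
\cmp_k(R)&=\frac{\|\err_k(w)\|}{2\pi}\oint_{\Gamma_R}|f(z)|\,\max_{x\in S}\frac{|x-w|}{|x-z|}\,\|\vec C_k(w)^{-1}\vec C_k(z)\|_2\,|\d z|.
\end{align*}
They satisfy $\|f(\vec H)\vec V-\lan_k(f)\|\le\tri_k(R)\le\cmp_k(R)$.

\subsection{Past work and existing bounds}

For $b=1$, Chen, Greenbaum, Musco and Musco deduce from \eqref{eq:scalar} that the error is at most a constant times that of the unshifted system whenever $f$ is analytic near the disk $|z-\lambda_{\max}|\le\lambda_{\max}$ \cite[Corollary 3.3]{CGMM}.
For $b>1$, the relation $\res_k(z)=\res_k(w)\vec C_k(w)^{-1}\vec C_k(z)$ underlies the restarted methods of Frommer, Lund and Szyld \cite{FLS}.
Massei and Robol \cite{MR} express the residual through a block characteristic polynomial and obtain a posteriori bounds which need no quadrature.
These formulas describe a given run, but do not say which dependences on $z$ are possible.
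Xu and Chen report that they found no block analogue of the formula in terms of Ritz values.

The comparison between shifts also matters for multishift block solvers.
The solver of de Forcrand and Keegan \cite{FK} stops when the residual at the smallest shift is small, and they observe that the relative size of the other residuals grows with $b$.
We know of no earlier sharp bound for the location of the slowest shift.

The approximation theory we use has classical roots.
When $\Theta=\pi$ and all Ritz values equal $\lambda_+$, the substitution $y=\lambda_+/(\lambda_+-z)$ turns our scalar extremal problem into Lorentz's problem on incomplete polynomials $\sum_{j=k}^{kb}c_jy^j$ \cite{Lorentz,KL,SV}.
Our constant $b^2-1$ corresponds to his interval $[b^{-2},1]$.
The case $\Theta=\pi/2$ with equal Ritz values corresponds to polynomials with a prescribed zero on a circle \cite{LSV}, and the general framework is that of weighted polynomials \cite{MS,ST}.
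We solve the problem directly for all $\Theta\in[\pi/2,\pi]$ and all Ritz values in $S$.
We then show that block-Lanczos residuals can imitate the extremal functions, which is what makes the resulting bounds sharp.

\section{Analysis}

Our main result is stated in terms of the conformal map
\[
\psi(s)=\frac{s^\gamma}{1-s^2},\qquad \Re s>0.
\]
Its image is $(\C\cup\{\infty\})\setminus\Sigma_\omega$, where $\omega=\sup_{y>0}y^\gamma/(1+y^2)$; see Appendix~\ref{sec:known}.
Hence $s_\tau(z)=\psi^{-1}(\omega z/\tau)$ maps the complement of $\Sigma_\tau$ onto the right half-plane.
It sends $\infty$ to $1$ and maps $(0,\infty)$ increasingly onto $(0,1)$.

\begin{definition}\label{def:G}
Let
\[
\sigma=\frac{\gamma}{b+\sqrt{b^2-\gamma(2-\gamma)}},\qquad
\tau_\star=\frac{\omega\lambda_+}{\psi(\sigma)},\qquad
G(z)=\left|\frac{1-s}{1+s}\right|\left|\frac{\sigma+s}{\sigma-s}\right|^b,\quad s=s_{\tau_\star}(z),
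\]
with $G=1$ on $\Sigma_{\tau_\star}$.
On $(\lambda_+,\infty)$ we have $\sigma<s<1$, so $G$ decreases strictly from $\infty$ to $0$.
The \emph{critical radius} $R_\star>\lambda_+$ is the solution of $G(R_\star)=1$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $f$ be analytic in the sector $|\arg z|<\Theta$ and continuous up to each of its sides away from $0$.
Suppose that, for some $\alpha>-1$, the ratio $|f(z)|/|z|^\alpha$ is bounded above and away from zero on bounded subsets of the sector.
Let $\bnd_k$ be either $\tri_k$ or $\cmp_k$.
\begin{enumerate}
\item[(a)] If $R_\star<R<R'$, then $G(R)<1$ and every admissible pair satisfies
\[
\left|\frac{\bnd_k(R)}{\bnd_k(R')}-1\right|\le Ck^{2+2|\alpha|}\,G(R)^k.
\]
\item[(b)] If $\lambda_+<R<R_\star\le R'$, then, with the supremum taken over admissible pairs,
\[
\lim_{k\to\infty}\left(\sup_{\vec H,\vec V}\frac{\bnd_k(R)}{\bnd_k(R')}\right)^{1/k}=G(R)>1.
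\]
For $\tri_k$, this remains true if $\vec H,\vec V$ must be real and $\vec V^*\vec V=\vec I$.
\end{enumerate}
\end{theorem}

The hypotheses cover $x^\alpha$ for $\alpha>-1$, shifted powers $(x+x_0)^\beta$ with $x_0>0$, and exponentials.
Since $\bnd_k(R')$ is itself an error bound, part (b) shows that any radius below $R_\star$ can cause an exponential overestimate, and that the excess factor is removed by enlarging the contour.
Values of $R_\star$ are given in Section~\ref{sec:values}.

The proof rests on the following replacement for the product in \eqref{eq:scalar}.

\begin{definition}
Given $\theta_1,\ldots,\theta_{kb}\in S$ and $\tau>0$, put $\sigma_j=s_\tau(\theta_j)$ and
\[
\chi(z)=\prod_{j=1}^{kb}(z-\theta_j),\qquad
W_\tau(z)=\left(\frac{1-s}{1+s}\right)^k\prod_{j=1}^{kb}\frac{\sigma_j+s}{\sigma_j-s},\quad s=s_\tau(z).
\]
Let $\tau_k$ be the value of $\tau$ for which
\begin{equation}\label{eq:tau}
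\sum_{j=1}^{kb}\eta(\sigma_j)=k,\qquad\text{where}\quad \eta(s)=\frac{2s}{\gamma+(2-\gamma)s^2}.
\end{equation}
The \emph{envelope} is $M_k=|W_{\tau_k}|$, extended continuously by $1$ to $\Sigma_{\tau_k}$.
\end{definition}

Because $\gamma\ge1$, the function $\eta$ increases from $0$ to $1$ on $[0,1]$.
The sum in \eqref{eq:tau} thus decreases from $kb$ to $0$ as $\tau$ grows, so $\tau_k$ is well defined and increases with each $\theta_j$.
Also $\eta(\sigma)=1/b$.
If every $\theta_j$ equals $\lambda_+$, we therefore have $\tau_k=\tau_\star$ and $M_k=G^k$.
In general, by scaling,
\begin{equation}\label{eq:taurange}
\tau_\star\min_j\theta_j/\lambda_+\le\tau_k\le\tau_\star.
\end{equation}

\begin{theorem}\label{thm:envelope}
\begin{enumerate}
\item[(a)] Let $(\vec H,\vec V)$ be admissible, form $M_k$ from its Ritz values, and let $\vec F(z)$ be $\res_k(z)$ or $\vec C_k(w)^{-1}\vec C_k(z)$.
The maximum of $\|\vec F\|$ over $\Sigma$ is attained only on $\Sigma_{\tau_k}$, and for every $z$ other than a Ritz value,
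\begin{equation}\label{eq:envelope}
\|\vec F(z)\|\le M_k(z)\max_{\Sigma_{\tau_k}}\|\vec F\|.
\end{equation}
\item[(b)] Fix a compact set $K\subset\C\setminus(S\cup\Sigma)$.
Let $k\ge4$, and form $M_k$ from any $kb$ points of $S$.
There is a real admissible pair with $\vec V^*\vec V=\vec I$, whose Ritz values are as close as desired to these points, such that
\[
\|\res_k(z)\|\ge c\,k^{-4b-2}M_k(z)\max_\Sigma\|\res_k\|\qquad\text{for all }z\in K.
\]
\end{enumerate}
\end{theorem}

Thus the single reference shift in \eqref{eq:scalar} is replaced by the segments $\Sigma_{\tau_k}$.
Finding them requires only the solution of one monotone scalar equation.

We use four lemmas.
The first two concern rational functions and hold for any points $\theta_j\in S$.
The other two turn rational functions into runs of the algorithm.
Put $\delta_k=\min(1,\lambda_-/2)\,k^{-2}$ and
\[
\widetilde G(z)=\left|\frac{1-s}{1+s}\right|\max_{x\in s_{\tau_\star}(S)}\left|\frac{x+s}{x-s}\right|^b,\qquad s=s_{\tau_\star}(z).
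\]
With the value $1$ on $\Sigma_{\tau_\star}$, the function $\widetilde G$ is continuous on $\C\setminus S$.

\begin{lemma}\label{lem:M}
\begin{enumerate}
\item[(i)] $M_k<1$ on $\Sigma\setminus\Sigma_{\tau_k}$.
\item[(ii)] Inequality \eqref{eq:envelope} holds whenever $\chi\vec F$ is a matrix polynomial of degree at most $m$.
\item[(iii)] There are $\kappa>0$ and a measure $\nu$ of mass $m/2$, with a positive density on $(0,\tau_k)$, such that
\[
\log\big(M_k(z)|\chi(z)|\big)=\log\kappa+\int_0^{\tau_k}\log\big|(z-te^{i\Theta})(z-te^{-i\Theta})\big|\,\d\nu(t).
\]
\item[(iv)] $M_k\le\widetilde G^k$, and $\widetilde G=G$ wherever $G\le1$.
If $|z|>\lambda_+$, then $M_k(z)\le G(|z|)^k$.
\item[(v)] $M_k(z)\le C$ whenever $\dist(z,\Sigma)\le\delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=W_{\tau_k}$ and $a_j=\eta(\sigma_j)(1-\sigma_j^2)>0$.
Substituting \eqref{eq:tau} for $k$ gives
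\[
\frac{\d\log W}{\d s}
=\sum_j\left(\frac{2\sigma_j}{\sigma_j^2-s^2}-\frac{2\eta(\sigma_j)}{1-s^2}\right)
=\frac{\gamma+(2-\gamma)s^2}{1-s^2}\sum_j\frac{a_j}{\sigma_j^2-s^2}.
\]
The factor in front of the last sum is $s\psi'(s)/\psi(s)$.
Therefore
\begin{equation}\label{eq:logder}
\frac{zW'(z)}{W(z)}=\sum_j\frac{a_js}{\sigma_j^2-s^2}.
\end{equation}

(i) If $|s|<1$, then $s/(1-s^2)$ has positive real part.
Hence $\psi(s)=s^{\gamma-1}\cdot s/(1-s^2)$ has argument smaller than $\Theta$ in absolute value.
Points of $\Sigma\setminus\Sigma_{\tau_k}$ must therefore have $|s|\ge1$.
The real part of the $j$-th term of \eqref{eq:logder} has the sign of $(\sigma_j^2-|s|^2)\Re s$, which is then negative.
So $M_k$ decreases strictly from $1$ along each ray beyond $\Sigma_{\tau_k}$.

(ii) The function $W$ has the same poles as $1/\chi$, and its only zero is at $\infty$, of order $k$.
Since $\vec F(z)=O(z^{-k})$, the quotient $\vec F/W$ is analytic off $\Sigma_{\tau_k}$, including at $\infty$.
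The claim is the maximum modulus principle for this quotient.

(iii) The function $U=\log(M_k|\chi|)$ is continuous on $\C$, harmonic off $\Sigma_{\tau_k}$, invariant under conjugation, and equal to $m\log|z|+O(1)$ at infinity.
We show that it is subharmonic.
By \eqref{eq:logder}, at a boundary point $s=iy$ the derivative of $\log M_k$ with respect to $\arg z$ is $-g(y)$, where
\[
g(y)=\sum_j\frac{a_jy}{\sigma_j^2+y^2}.
\]

Suppose $\gamma<2$ and $0<t<\tau_k$.
The two sides of the slit at $te^{i\Theta}$ correspond to $s=iy_1$ and $s=iy_2$, where $0<y_1<y_2$ solve $y^{\gamma-1}/(y+1/y)=\omega t/\tau_k$.
The side $\arg z<\Theta$ corresponds to $y_1$, because $s\psi'/\psi>0$ there.
As $\gamma\ge1$, we have $y_2+1/y_2\ge y_1+1/y_1$, that is, $y_1y_2\ge1$.
The jump of the angular derivative across the slit is thus
\[
g(y_1)-g(y_2)=\sum_j\frac{a_j(y_2-y_1)(y_1y_2-\sigma_j^2)}{(\sigma_j^2+y_1^2)(\sigma_j^2+y_2^2)}>0.
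\]
If $\gamma=2$, the two sides correspond to $s=\pm iy$, and the jump is $2g(y)>0$.

Near an interior point of a slit, the distributional Laplacian of $U$ is arc length multiplied by this jump and divided by $t$.
So $U$ is subharmonic except possibly at the vertex and the tips, and these points are removable by continuity.
The measure $\Delta U/(2\pi)$ is symmetric, and it has no atoms because $U$ is finite.
Its logarithmic potential differs from $U$ by a harmonic function on $\C$ of at most logarithmic growth, hence by a constant.
Comparing growth at infinity shows that its total mass is $m$.

(iv) By (i) and \eqref{eq:taurange}, the maximum modulus principle applied to $W_{\tau_k}/W_{\tau_\star}$ gives $M_k\le|W_{\tau_\star}|\le\widetilde G^k$.
Now let $s=s_{\tau_\star}(z)$.
The quantity
\[
\left|\frac{x+s}{x-s}\right|^2=\frac{x^2+|s|^2+2x\Re s}{x^2+|s|^2-2x\Re s}>1
\]
increases with $x$ on $(0,|s|]$ and decreases afterwards.
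Since $\sigma=\max s_{\tau_\star}(S)$, we get $\widetilde G(z)=G(z)$ if $|s|\ge\sigma$, and in particular for real $z>\lambda_+$.
Comparing $x=\sigma$ with $x=1$ also shows that
\begin{equation}\label{eq:inside}
|s|<\sigma\quad\Longrightarrow\quad G(z)>1.
\end{equation}
Hence $\widetilde G=G$ wherever $G\le1$.
Finally, $z^2-2tz\cos\Theta+t^2$ has nonnegative coefficients, and $|\chi(z)|\ge|\chi(|z|)|$.
So (iii) gives $M_k(z)\le M_k(|z|)$, which is at most $G(|z|)^k$ when $|z|>\lambda_+$.

(v) We have $M_k\le1$ on $\Sigma$ and $M_k(\infty)=0$.
By the maximum principle, $M_k\le1$ outside the sector $|\arg z|<\Theta$, and inside it
\[
\log M_k(z)\le\sum_j\log\left|\frac{z^{1/\gamma}+\theta_j^{1/\gamma}}{z^{1/\gamma}-\theta_j^{1/\gamma}}\right|
\le\sum_j\frac{2\theta_j^{1/\gamma}\Re z^{1/\gamma}}{|z^{1/\gamma}-\theta_j^{1/\gamma}|^2}.
\]
With $\beta=\Theta-|\arg z|$, we have $\Re z^{1/\gamma}=|z|^{1/\gamma}\sin(\beta/\gamma)$ and $\dist(z,\Sigma)=|z|\sin\min(\beta,\pi/2)$.
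Thus $\Re z^{1/\gamma}\le\dist(z,\Sigma)^{1/\gamma}\le1/k$.
The denominators are bounded below because $\dist(z,S)\ge\lambda_-/2$, and there are $kb$ terms.
\end{proof}

Taking every $\theta_j=\lambda_+$ and $z=\tau_\star e^{i\Theta}$ in (iv) shows that $\tau_\star\le R_\star$.
Next we discretize $\nu$, a standard step in weighted approximation \cite{ST}.

\begin{lemma}\label{lem:p}
Let $k\ge4$ and $\ell=\lfloor m/2\rfloor-b$.
Define $t_j$ by $\nu([0,t_j])=j$, and let
\[
p(z)=\kappa\prod_{j=1}^{\ell}(z-t_je^{i\Theta})(z-t_je^{-i\Theta}).
\]
This is a real polynomial of degree at most $m-2b$, and $|p/\chi|\le Ck^{4b+2}$ on $\Sigma$.
For $z$ in a fixed bounded set with $d=\dist(z,\Sigma_{\tau_k})>0$,
\begin{equation}\label{eq:twosided}
c\,d^{2b+1}M_k(z)\le|p(z)/\chi(z)|\le C\,d^{-2b-1}M_k(z).
\end{equation}
\end{lemma}

\begin{proof}
The difference $\nu([0,t])-\#\{j:t_j\le t\}$ always lies in $[0,b+\frac12]$.
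So the mass of any interval and the number of $t_j$ in it differ by at most $b+\frac12$.
Fix a constant $D\ge|z|+\tau_\star$.
The functions $\phi_\pm(t)=\log(D/|z-te^{\pm i\Theta}|)$ on $[0,\tau_k]$ take values in $[0,\log(D/d)]$, and their superlevel sets are intervals.
Integrating over the levels gives
\[
\Big|\sum_j\phi_\pm(t_j)-\int\phi_\pm\,\d\nu\Big|\le(b+\tfrac12)\log(D/d).
\]
Since $0\le m-2\ell\le2b+1$, Lemma~\ref{lem:M}(iii) now yields \eqref{eq:twosided}.

By Lemma~\ref{lem:M}(v), it follows that $|p/\chi|\le Ck^{4b+2}$ where $d=\delta_k$.
The maximum modulus principle extends this bound to $\Sigma_{\tau_k}$, and Lemma~\ref{lem:M}(i) and (ii) extend it to $\Sigma$.
\end{proof}

The next lemma makes a block-Krylov subspace coincide with a longer single-vector one.
An identity of this kind is used in the opposite direction in \cite{MMM}, to analyze single-vector methods by means of block methods.

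\begin{lemma}\label{lem:realize}
Let $\vec H$ be Hermitian with spectrum in $S$, and let $\vec u$ satisfy $\dim\K_{(k+1)b}(\vec H,\vec u)=(k+1)b$.
Let $\chi_{\vec u}$ be the monic polynomial of degree $kb$ with $\chi_{\vec u}(\vec H)\vec u\perp\K_{kb}(\vec H,\vec u)$.
Let $p\ne0$ have degree at most $(k-1)(b-1)$.
Choose $\pi_0,\ldots,\pi_{b-1}$, with $\deg\pi_i=i$, so that the vectors $\pi_i(\vec H)p(\vec H)\vec u$ are orthonormal, and let $\boldsymbol\pi=[\pi_0,\ldots,\pi_{b-1}]$.

There is a sequence of admissible pairs $(\vec H,\vec V)$ with $\vec V^*\vec V=\vec I$ along which the Ritz values tend to the zeros of $\chi_{\vec u}$ and
\[
\res_k(z)\longrightarrow\frac{p(z)}{\chi_{\vec u}(z)}\,\chi_{\vec u}(\vec H)\vec u\,\boldsymbol\pi(z)
\]
uniformly on compact subsets of $\C\setminus S$.
If $\vec H,\vec u,p,\boldsymbol\pi$ are real, so are the blocks.
\end{lemma}

\begin{proof}
For $0\le i<b$ let $p_i(x)=p(x)\pi_i(x)+\epsilon x^{ki}$, which has degree at most $m$.
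The $kb$ polynomials $x^jp_i(x)$, $0\le j<k$, have degree less than $kb$.
The determinant of their coefficients is a polynomial in $\epsilon$ with leading term $\pm\epsilon^{kb}$, so they are independent for small $\epsilon>0$.
The block $\vec V_\epsilon$ with columns $p_i(\vec H)\vec u$ then satisfies $\K_k(\vec H,\vec V_\epsilon)=\K_{kb}(\vec H,\vec u)$.

This space contains $q(\vec H)\vec u$, where
\[
q(x)=\frac{p_i(x)-p_i(z)\chi_{\vec u}(x)/\chi_{\vec u}(z)}{x-z}.
\]
As an approximate solution for column $i$, this vector has residual $p_i(z)\chi_{\vec u}(\vec H)\vec u/\chi_{\vec u}(z)$, which is orthogonal to the space.
It is therefore the Galerkin approximation, and the residuals have the stated limit as $\epsilon\to0$.

To obtain admissibility, add $\epsilon'x^{(k+1)i}$ to $p_i$.
The same determinant argument gives $\dim\K_{k+1}=(k+1)b$ for small $\epsilon'>0$.
For fixed $\epsilon$, the space $\K_k$ has full dimension at $\epsilon'=0$, so the Ritz values and residuals are continuous there.
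Choose $\epsilon'$ sufficiently small for each $\epsilon$.
Finally, multiply each block $\vec V$, and hence its residual, on the right by $(\vec V^*\vec V)^{-1/2}$, which tends to $\vec I$.
\end{proof}

We will use this lemma with two observations.
First, the $\pi_i$ are orthogonal polynomials, so their zeros lie in $S$.
On any fixed compact subset of $\C\setminus S$, this gives
\begin{equation}\label{eq:pi}
\|\boldsymbol\pi(z)\|\le C\|\boldsymbol\pi(z')\|\qquad\text{for all }z,z',
\end{equation}
with $C$ independent of $p$ and $\vec u$.
Second, if $\vec H$ has at least $(k+1)b$ distinct eigenvalues, the zeros of $\chi_{\vec u}$ can be placed arbitrarily near any $kb$ of them.
It suffices to give $\vec u$ unit components along the corresponding eigenvectors, and tiny components along eigenvectors for $b$ further eigenvalues.
By choosing $\vec H$ diagonal, we can thus approximate any $kb$ points of $S$.

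The last lemma does the same job for the matrix in the computable bound.
It uses the resolvent form of a monic matrix polynomial \cite{GLR}; compare \cite[Lemma 2.12]{MR}.

\begin{lemma}\label{lem:transfer}
Let $k\ge2$, let $\theta_1,\ldots,\theta_{kb}$ be distinct interior points of $S$, and let $p\ne0$ have degree at most $(k-2)(b-1)$.
There is a sequence of admissible pairs along which suitable constant multiples of $\|\vec C_k(w)^{-1}\vec C_k(z)\|_2$ converge to $|z-w|^{b-1}|p(z)/\chi(z)|$, uniformly on compact subsets of $\C\setminus S$.
\end{lemma}

\begin{proof}
Factor $\chi=\chi_1\cdots\chi_b$ into monic polynomials of degree $k$, and $p=p_1\cdots p_{b-1}$ with $\deg p_i\le k-2$.
Let $\vec P(z)$ be upper bidiagonal, with diagonal entries $\chi_i(z)$ and superdiagonal entries $-a(z-w)p_i(z)$, where $a>0$.
It is monic of degree $k$, and its determinant $\chi$ has simple zeros.
The residues of $\vec P^{-1}$ therefore have rank one, and
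\[
\vec P(z)^{-1}=\vec X(z\vec I-\vec D)^{-1}\vec Y,\qquad \vec D=\operatorname{diag}(\theta_1,\ldots,\theta_{kb}),
\]
for some $\vec X,\vec Y$.
Expansion at infinity gives $\vec X\vec D^j\vec Y=\vec 0$ for $j\le k-2$ and $\vec X\vec D^{k-1}\vec Y=\vec I$.
So the block Hankel matrix $[\vec X\vec D^{i+j}\vec Y]_{i,j=0}^{k-1}$ is invertible, and hence so is $[\vec Y,\ldots,\vec D^{k-1}\vec Y]$.

For small $\epsilon>0$, set
\[
\vec H=\begin{bmatrix}\vec D&\epsilon\vec X^*\\ \epsilon\vec X&\theta_1\vec I\end{bmatrix},\qquad
\vec V=\begin{bmatrix}\vec Y\\ \vec 0\end{bmatrix}.
\]
Then $\K_k(\vec H,\vec V)$ is spanned by the first $kb$ coordinate vectors, and the lower block of $\vec H^k\vec V$ is $\epsilon\vec I$.
The pair is thus admissible.
Its residual has upper block zero and lower block $\epsilon\vec P(z)^{-1}$, so $\vec C_k(w)^{-1}\vec C_k(z)=\vec P(w)\vec P(z)^{-1}$.
The matrix $\vec P(w)$ is diagonal and independent of $a$.
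As $a\to\infty$, the $(1,b)$ entry of the product is $a^{b-1}\chi_1(w)(z-w)^{b-1}p(z)/\chi(z)$, and all other entries are $O(a^{b-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
(a) By Cramer's rule, $\chi\vec C_k$ is a polynomial.
Since $\vec T_k$ is block-tridiagonal, $\vec E_k^*\vec T_k^j\vec E_1=\vec 0$ for $j\le k-2$.
Thus $\vec C_k(z)=O(z^{-k})$, and $\chi\vec C_k$ has degree at most $m$.
Also $\vec F$ does not vanish on $\Sigma$.
Now apply Lemma~\ref{lem:M}(i) and (ii).

(b) Take $p$ from Lemma~\ref{lem:p}.
Choose real $\vec H,\vec u$ such that the zeros of $\chi_{\vec u}$ are as close as desired to the given points and $\frac12\le|\chi_{\vec u}/\chi|\le2$ on $K\cup\Sigma_{\tau_\star}$.
Then $|p/\chi_{\vec u}|\ge cM_k$ on $K$ and $|p/\chi_{\vec u}|\le Ck^{4b+2}$ on $\Sigma_{\tau_\star}$.
By (a), the maximum of a residual over $\Sigma$ is attained on $\Sigma_{\tau_\star}$.
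Lemma~\ref{lem:realize} and \eqref{eq:pi} give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\vec F(z)=\res_k(z)$ for $\tri_k$.
For $\cmp_k$, let $\vec F(z)=\|\err_k(w)\|\vec C_k(w)^{-1}\vec C_k(z)$, measured in the two-norm.
On $\Gamma_R\cup\Gamma_{R'}$, the integrand of $\bnd_k$ lies between two constant multiples of $|z|^\alpha\|\vec F(z)\|$.
Put $\mu=\max_\Sigma\|\vec F\|$.

By \eqref{eq:envelope} and Lemma~\ref{lem:M}(v), $\|\vec F\|\le C\mu$ within distance $\delta_k$ of $\Sigma$.
Cauchy's estimate gives $\|\vec F'\|\le Ck^2\mu$ on $\Sigma$.
Hence $\|\vec F\|\ge\mu/2$ on a segment of $\Sigma_{\tau_k}$ of length $ck^{-2}$.
This segment is part of $\Gamma_{R'}$, because $\tau_k\le R_\star\le R'$.
It follows that
\begin{equation}\label{eq:lower}
\bnd_k(R')\ge ck^{-2-2|\alpha|}\mu.
\end{equation}
On the other hand, Lemma~\ref{lem:M}(iv) gives
\begin{equation}\label{eq:far}
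\|\vec F(z)\|\le G(R)^k\mu\qquad\text{for }|z|\ge R.
\end{equation}

In case (a), the two contours differ only where $|z|\ge R$.
Thus $|\bnd_k(R)-\bnd_k(R')|\le CG(R)^k\mu$, and the claim follows from \eqref{eq:lower}.

In case (b), $G(R)>1$, so \eqref{eq:far} gives $\bnd_k(R)\le CG(R)^k\mu$.
With \eqref{eq:lower}, this shows that the upper limit is at most $G(R)$.
For the lower limit, fix $1<\rho<G(R)$ and a short arc $K$ of $\Gamma_R$ around $z=R$ on which $G\ge\rho$.
Take $p$ from Lemma~\ref{lem:p} with every $\theta_j=\lambda_+$.
By that lemma and Lemma~\ref{lem:M}(ii) and (iv),
\[
|p/\chi|\ge c\rho^k\ \text{ on }K,\qquad |p/\chi|\le Ck^{4b+2}\ \text{ on }\Gamma_{R'}.
\]
These inequalities persist if the zeros of $\chi$ are moved sufficiently little.
For $\tri_k$, apply Lemma~\ref{lem:realize} and \eqref{eq:pi}.
For $\cmp_k$, apply Lemma~\ref{lem:transfer}, noting that $\int_K|z-w|^{b-1}|\d z|>0$.
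In either case we obtain a pair with $\bnd_k(R)/\bnd_k(R')\ge ck^{-4b-2}\rho^k$.
Since $\rho$ can be arbitrarily close to $G(R)$, the proof is complete.
\end{proof}

\subsection{The slowest shifted system}

Take $\Theta=\pi$.
Then $s_\tau(z)=\sqrt{z/(z+\tau)}$, $\sigma=1/b$ and $\tau_\star=(b^2-1)\lambda_+$, and \eqref{eq:tau} reads
\begin{equation}\label{eq:taupi}
\sum_{j=1}^{kb}\sqrt{\frac{\theta_j}{\theta_j+\tau_k}}=k.
\end{equation}

\begin{theorem}\label{thm:slowest}
\begin{enumerate}
\item[(a)] For an admissible pair, every maximizer of $\|\res_k(-t)\|$ over $t\ge0$ satisfies
\[
t\le\tau_k\le(b^2-1)\frac{\operatorname{tr}\vec T_k}{kb}\le(b^2-1)\lambda_{\max}(\vec H).
\]
\item[(b)] For each $\epsilon\in(0,1)$ there are $c>0$ and $k_0$, depending only on $\epsilon,b,S$, with the following property.
Let $k\ge k_0$, and let $\vec H$ be any Hermitian matrix with spectrum in $S$ and at least $(k+1)b$ distinct eigenvalues.
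Let $\lambda$ be the $kb$-th largest of these.
Then there is an admissible pair $(\vec H,\vec V)$ with $\vec V^*\vec V=\vec I$ and
\[
\max_{t\ge0}\|\res_k(-t)\|\ge e^{ck}\max_{0\le t\le(1-\epsilon)(b^2-1)\lambda}\|\res_k(-t)\|.
\]
\end{enumerate}
\end{theorem}

Since $\lambda$ can be arbitrarily close to $\lambda_{\max}(\vec H)$, the constant $b^2-1$ cannot be lowered.

\begin{proof}
(a) The first inequality is Theorem~\ref{thm:envelope}(a).
The summand in \eqref{eq:taupi} is concave in $\theta_j$.
With $\bar\theta=\operatorname{tr}\vec T_k/(kb)$, Jensen's inequality gives $1\le b\sqrt{\bar\theta/(\bar\theta+\tau_k)}$, which is the second.

(b) Let the $\theta_j$ be the $kb$ largest distinct eigenvalues, and write $\tau=\tau_k$.
By \eqref{eq:taurange}, $\tau\ge(b^2-1)\lambda$.
Take $p(z)=\kappa\prod_j(z+t_j)^2$ from Lemma~\ref{lem:p}, put $t'=(1-\epsilon)\tau$, and define
\[
\widetilde p(z)=\kappa\prod_j\big(z+\min(t_j,t')\big)^2.
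\]
On $[-t',0]$ we have $|\widetilde p/\chi|\le|p/\chi|\le Ck^{4b+2}$.

Now consider $z_0=-\tau-\delta_k$.
For real $s\ge1$, the right side of \eqref{eq:logder} has modulus at most $\sum_j\eta(\sigma_j)=k$.
Hence $M_k(z_0)\ge(\tau/(\tau+\delta_k))^k\ge c$, and \eqref{eq:twosided} gives $|p(z_0)/\chi(z_0)|\ge ck^{-4b-2}$.
In passing from $p$ to $\widetilde p$, no factor decreases in modulus at $z_0$.
For large $k$, those with $t_j\ge(1-\epsilon/2)\tau$ grow by a factor of at least $3/2$.

To count these factors, substitute $y=\sqrt{t/(\tau-t)}$ in the proof of Lemma~\ref{lem:M}(iii).
The density of $\nu$ is
\[
\frac{g(y)}{2\pi t}=\frac1{2\pi}\sqrt{\frac{\tau-t}{t}}\sum_j\frac{\sigma_j}{\theta_j+t}
\ge\frac{k}{2\pi(\lambda_++\tau)}\sqrt{\frac{\tau-t}{t}}.
\]
There are therefore at least $ck$ such factors for large $k$, and $|\widetilde p(z_0)/\chi(z_0)|\ge e^{ck}$.
Apply Lemma~\ref{lem:realize} to $\widetilde p$, with $\chi_{\vec u}$ close to $\chi$, and use \eqref{eq:pi}.
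The remaining constants and powers of $k$ are absorbed by decreasing $c$.
\end{proof}

\subsection{Functions controlled by linear systems}

We return to general $\Theta\in[\pi/2,\pi]$.
On $\Gamma_{R_\star}$ we have $M_k\le1$.
For $f$ as in Theorem~\ref{thm:main}, every admissible pair therefore satisfies
\[
\|f(\vec H)\vec V-\lan_k(f)\|\le\left(\frac1{2\pi}\oint_{\Gamma_{R_\star}}\frac{|f(z)|}{\dist(z,S)}\,|\d z|\right)\max_{\Sigma_{\tau_\star}}\|\res_k\|.
\]
The integral is known a priori and is independent of $k$ and $\vec V$, as in \cite[Corollary 3.3]{CGMM}.
To see how much analyticity a bound of this kind requires, define
\[
L_k(f)=\sup_{\vec H,\vec V}\frac{\|f(\vec H)\vec V-\lan_k(f)\|}{\max_\Sigma\|\res_k\|},\qquad
\Omega=\{z:G(z)>1\},
\]
where the supremum is over admissible pairs.
The set $\Omega$ is open, bounded and disjoint from $\Sigma$.
It contains $S$, by \eqref{eq:inside} and because $G(\lambda_+)=\infty$.
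It plays the role that the disk $|z-\lambda_+|<\lambda_+$ has for $b=1$.

\begin{theorem}\label{thm:functions}
Let $f$ be analytic in a neighborhood of $S$.
Then $\limsup_kL_k(f)^{1/k}\le1$ if and only if $f|_S$ extends analytically to $\Omega$.
The same holds if the supremum is restricted to $\vec V^*\vec V=\vec I$.
\end{theorem}

\begin{proof}
Suppose $f$ is analytic in $\Omega$, and let $\epsilon>0$.
By Lemma~\ref{lem:M}(iv), $\widetilde G=1$ on $\partial\Omega$.
So $S\cup\{z\in\Omega\setminus S:\widetilde G(z)\ge1+\epsilon\}$ is a compact subset of $\Omega$.
Choose a cycle in $\Omega$, disjoint from this set, with winding number one on it and zero outside $\Omega$.
On this cycle $M_k\le(1+\epsilon)^k$.
Then \eqref{eq:cauchy} and \eqref{eq:envelope} give $L_k(f)\le C(1+\epsilon)^k$.

For the converse we use the telescoping argument of Bernstein and Walsh \cite{Walsh}.
Write $\lambda=\lambda_+$.
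All integrals below are over a fixed small circle about $\lambda$, whose closed disk lies in $\Omega$ and in the domain of $f$.
Let
\[
\mathcal R_k=\operatorname{span}\{(z-\lambda)^{-j}:k\le j\le(k-1)b+1\}.
\]
We claim that
\begin{equation}\label{eq:dual}
\left|\frac1{2\pi i}\oint\frac{f(z)r(z)}{z-\lambda}\,\d z\right|\le L_k(f)\max_{\Sigma_{\tau_\star}}|r|\qquad\text{for }r\in\mathcal R_k.
\end{equation}
A nonzero $r\in\mathcal R_k$ has the form $p(z)/(z-\lambda)^{(k-1)b+1}$ with $\deg p\le(k-1)(b-1)$.
Apply Lemma~\ref{lem:realize} to this $p$, with the spectrum of $\vec H$ in $[\lambda-\epsilon,\lambda]$, and then let $\epsilon\to0$.
We have $\chi_{\vec u}(z)\to(z-\lambda)^{kb}$ and $(\vec H-z\vec I)^{-1}\to(\lambda-z)^{-1}\vec I$.
The ratio of the leading coefficients of $\pi_i$ and $\pi_{i+1}$ is an off-diagonal Lanczos coefficient, so its modulus is at most $\epsilon$.
After division by the leading coefficient of $\pi_{b-1}$, the row $\boldsymbol\pi(z)$ thus tends to $[0,\ldots,0,(z-\lambda)^{b-1}]$.
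Normalizing $\chi_{\vec u}(\vec H)\vec u$ and passing to the limit in \eqref{eq:cauchy} and the definition of $L_k(f)$ gives \eqref{eq:dual}.

Let $p_k$ be the polynomial of Lemma~\ref{lem:p} with every $\theta_j=\lambda$, and set $r_k(z)=p_k(z)/(z-\lambda)^{(k-2)b}$.
Both $r_k$ and $r_{k+1}$ belong to $\mathcal R_k$.
We have $|r_k|\le Ck^{4b+2}$ on $\Sigma_{\tau_\star}$, and $cG^k\le|r_k|\le CG^k$ on compact subsets of $\Omega\setminus\{\lambda\}$.
Define
\[
f_k(\xi)=\frac1{2\pi i}\oint\frac{f(z)}{z-\xi}\left(1-\frac{r_k(z)}{r_k(\xi)}\right)\d z.
\]
The singularity at $z=\xi$ is removable, so $f_k$ is analytic on $\Omega\setminus\{\lambda\}$.

The difference $f_{k+1}(\xi)-f_k(\xi)$ is the integral in \eqref{eq:dual} for
\[
r(z)=\frac{z-\lambda}{z-\xi}\left(\frac{r_k(z)}{r_k(\xi)}-\frac{r_{k+1}(z)}{r_{k+1}(\xi)}\right).
\]
This function lies in $\mathcal R_k$, since the bracket does and vanishes at $\xi$.
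Hence
\[
|f_{k+1}(\xi)-f_k(\xi)|\le Ck^{4b+2}L_k(f)\,G(\xi)^{-k}
\]
locally uniformly in $\Omega\setminus\{\lambda\}$.
If $\limsup_kL_k(f)^{1/k}\le1$, the $f_k$ converge there to an analytic function.
For $\xi$ close to $\lambda$, $G(\xi)$ exceeds the maximum of $G$ on the circle, so Cauchy's formula gives $f_k(\xi)\to f(\xi)$.
The limit therefore extends across $\lambda$, and it agrees with $f$ on $S$ by the identity theorem.
\end{proof}

\subsection{Finitely many reference systems}\label{sec:count}

For $b=1$, the residual at one shift controls all the others.
For larger $b$, the number of shifts needed grows with $k$, so $\Sigma_{\tau_\star}$ cannot be replaced by a fixed finite set.

\begin{theorem}\label{thm:count}
Let $k\ge2$, and let $z,w_1,\ldots,w_d$ be distinct points of $\C\setminus S$.
The ratio $\|\res_k(z)\|/\max_i\|\res_k(w_i)\|$ is bounded over admissible pairs with $\vec V^*\vec V=\vec I$ if and only if $d\ge(k-1)(b-1)+1$.
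\end{theorem}

\begin{proof}
If $d\le(k-1)(b-1)$, apply Lemma~\ref{lem:realize} with $p(x)=\prod_i(x-w_i)$.
The limiting residual vanishes at every $w_i$ but not at $z$.

Conversely, we may assume $d=(k-1)(b-1)+1$ and $\vec B_0=\vec I$.
With the same $p$, put $\vec Y=\vec B_k\vec E_k^*p(\vec T_k)^{-1}$ and $\mu=\max_i\|\res_k(w_i)\|$.
For $j\le(k-1)b=d+k-2$, the function $x^j/p(x)$ is a polynomial of degree at most $k-2$ plus a combination of the $(x-w_i)^{-1}$.
The polynomial part is annihilated between $\vec E_k^*$ and $\vec E_1$, so
\begin{equation}\label{eq:moments}
\|\vec Y\vec T_k^j\vec E_1\|\le C\mu,\qquad 0\le j\le(k-1)b.
\end{equation}

Let $\vec X=(z\vec I-\vec T_k)^{-1}\vec E_1$ and $\boldsymbol\Pi=\vec I-\vec E_1\vec E_1^*$, and let $\vec T'$ be the compression of $\vec T_k$ to the range of $\boldsymbol\Pi$.
Then $(z\vec I-\vec T')\boldsymbol\Pi\vec X=\boldsymbol\Pi\vec T_k\vec E_1\vec E_1^*\vec X$.
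The matrix $\vec T'$ has order $(k-1)b$ and spectrum in $S$.
By the Cayley--Hamilton theorem, there are scalars $|c_j|\le C$ with
\[
\vec X=\Big(\vec E_1+\sum_{j=1}^{(k-1)b}c_j(\boldsymbol\Pi\vec T_k)^j\vec E_1\Big)\vec E_1^*\vec X.
\]
Expanding $\boldsymbol\Pi$ gives $\vec X=\sum_{j=0}^{(k-1)b}\vec T_k^j\vec E_1\vec N_j$ with $b\times b$ matrices $\|\vec N_j\|\le C$.
So $\|\vec Y\vec X\|\le C\mu$ by \eqref{eq:moments}.
Finally,
\[
\vec B_k\vec C_k(z)=\vec Yp(\vec T_k)\vec X=p(z)\vec Y\vec X-\vec Yq(\vec T_k)\vec E_1,
\]
where $q(x)=(p(z)-p(x))/(z-x)$ has degree $d-1\le(k-1)b$.
A second use of \eqref{eq:moments} finishes the proof.
\end{proof}

\section{Examples}

\subsection{Impact of block size}\label{sec:values}

By Definition~\ref{def:G},
\[
R_\star=\lambda_+\frac{\psi(s)}{\psi(\sigma)},\qquad\text{where } s\in(\sigma,1)\text{ solves }\artanh s=b\artanh(\sigma/s).
\]
For $b=2$ the solution is $s^2=\sigma(2-\sigma)$, which gives $R_\star=9\lambda_+$ when $\Theta=\pi$.
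As $b\to\infty$ we have $b\sigma\to\gamma/2$.
By monotonicity, $s$ tends to the root $s_\infty\in(0,1)$ of $s\artanh s=\gamma/2$, and so
\[
R_\star\sim\psi(s_\infty)\,(2b/\gamma)^{\gamma}\lambda_+.
\]
Evaluating these formulas gives the following rounded values of $R_\star/\lambda_+$.
The column $b=1$ comes from \eqref{eq:scalar}.
\[
\begin{array}{c|ccccc}
&b=1&b=2&b=4&b=8&b\to\infty\\ \hline
\Theta=\pi/2&2&4.40&8.90&17.9&2.2334\,b\\
\Theta=\pi&2&9&36.3&146&2.2767\,b^2
\end{array}
\]
For instance, the parameters $\Theta=\pi/2$ and $R=2\lambda_+$, used in two experiments of \cite{XC}, give $G(R)\approx5.49$ at $b=2$.

\subsection{Constant Lanczos coefficients}

The blocks in Lemma~\ref{lem:realize} are close to breakdown.
A shifted system can, however, be exponentially slower than the unshifted one without any approach to breakdown.
Let $\vec T$ be the semi-infinite symmetric block-tridiagonal matrix with constant diagonal and subdiagonal blocks
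\[
\vec A=\begin{bmatrix}6&2\\2&12\end{bmatrix},\qquad \vec B=\begin{bmatrix}1&2\\0&4\end{bmatrix}.
\]
Take $\vec V=\vec E_1$, and let $\vec H$ be any leading section of $\vec T$ with more than $k$ blocks.
The residual norms at step $k$ are the same as for $\vec T$.
With $u=\zeta+1/\zeta$,
\begin{equation}\label{eq:symbol}
\det(\vec A+t\vec I+\vec B/\zeta+\vec B^*\zeta)=(6+t+u)(12+t+4u)-8-4u.
\end{equation}
At $t=0$ this equals $4(u+4)^2$.
For $|\zeta|=1$ the determinant and diagonal entries are positive, so $\vec T$ is positive definite.

Let $\vec X_1,\vec X_2,\ldots$ be the blocks of $(\vec T+t\vec I)^{-1}\vec E_1$.
Deleting the first block row and column leaves $\vec T$ unchanged, so $\vec X_j=\vec X_1\vec Z^{j-1}$ with $\vec Z=-\vec B\vec X_1$.
The eigenvalues of $\vec Z$ lie in the open unit disk, because $\vec X_1$ is invertible and the blocks are square summable.
The first block row gives $\vec A+t\vec I=\vec X_1^{-1}+\vec B^*\vec X_1\vec B$, so the matrix in \eqref{eq:symbol} factors as
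\[
(\vec I+\zeta\vec B^*\vec X_1)\,\vec X_1^{-1}\,(\vec I+\vec X_1\vec B/\zeta).
\]
The eigenvalues of $\vec Z$ are thus the roots of \eqref{eq:symbol} in the disk.

By Galerkin optimality, $\|\res_k(-t)\|$ is within constant factors of $(\sum_{j>k}\|\vec X_j\|^2)^{1/2}$, and hence of $\|\vec Z^k\|$.
At $t=1$, \eqref{eq:symbol} equals $4u^2+37u+83$.
Solving for $\zeta$ in the two cases gives
\[
\lim_{k\to\infty}\|\res_k(0)\|^{1/k}=2-\sqrt3\approx0.268,\qquad
\lim_{k\to\infty}\|\res_k(-1)\|^{1/k}\approx0.282.
\]

\subsection{Sign function}

For the sign function, $\vec H$ is indefinite and $\Theta=\pi/2$.
The upper bound \eqref{eq:envelope} extends to this setting when $\vec T_k$ is invertible.
Multiply $\vec F$ by $\prod_{\theta_j<0}(z-\theta_j)/(z+\theta_j)$.
This moves the negative poles to $|\theta_j|$, and the factor has modulus one on the imaginary axis and at least one to its right.
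By Lemma~\ref{lem:M}(ii), \eqref{eq:envelope} holds for $\Re z\ge0$ with $M_k$ formed from the $|\theta_j|$.
In particular, with $\lambda_+=\|\vec H\|_2$, no residual on an arc of radius $R\ge R_\star$ exceeds the largest one on the imaginary axis.
We make no claim of sharpness in the indefinite case.

\section{Conclusion and outlook}

We gave a block analogue of the product formula for shifted Lanczos residuals with positive definite matrices, and showed that its exponential order is attained.
It locates the slowest shifted system and gives the exact worst-case radius for Pac-Man contours with $\Theta\in[\pi/2,\pi]$.
Both depend strongly on the block size.
A radius which is safe for every starting block at one block size need not be safe at a larger one.

These are worst-case statements, so they are compatible with the Gaussian experiments of \cite{XC}.
It would be useful to know how the thresholds shrink when the subdiagonal blocks of $\vec T_k$ have bounded condition numbers.
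Angles $\Theta<\pi/2$ also remain open, since the sign arguments in Lemma~\ref{lem:M} use $\gamma\ge1$.

\appendix
\section{Proof of a known result}\label{sec:known}

We verify the mapping property of $\psi$, which is a form of the classical two-slit map.
The substitution $s=(1-\zeta)/(1+\zeta)$ takes the unit disk onto the right half-plane, and
\[
h(\zeta):=\frac1{4\psi(s)}=\frac{\zeta}{(1-\zeta)^\gamma(1+\zeta)^{2-\gamma}},\qquad
\frac{\zeta h'(\zeta)}{h(\zeta)}=\frac\gamma2\,\frac{1+\zeta}{1-\zeta}+\frac{2-\gamma}2\,\frac{1-\zeta}{1+\zeta}.
\]
An analytic function on the disk with $h(0)=0$, $h'(0)=1$ and $\Re(\zeta h'/h)>0$ is univalent \cite[Chapter 2]{Duren}.
So $\psi$ is univalent.
As a function of $\zeta$, it extends continuously to the unit circle.
Since $\psi(\pm iy)=e^{\pm i\Theta}y^\gamma/(1+y^2)$, the boundary of its image is $\Sigma_\omega$.
The complement of $\Sigma_\omega$ in the Riemann sphere is connected, so it is the whole image.

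\end{document}
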